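# Truncated linear statistics of random matrices: infinite order transitions from a potential with a corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum of $f(\lambda_n)$ over the $K$ largest eigenvalues of an $N\times N$ invariant random matrix, with $K/N\to\kappa\in(0,1)$. For $f(\lambda)=\lambda^2$ in the Gaussian ensembles, Grabsch found the large deviation function, its limiting behaviours and, for $\kappa\ne\frac12$, two phase transitions of infinite order. His derivation rests on an explicit density with two supports. We give a rigorous proof in which this density is never computed. The truncation amounts to a corner in the confining potential, both transitions follow from one application of the implicit function theorem, and both tails follow from Jensen's inequality. In this example, a weaker essential singularity survives at $\kappa=\frac12$. The same argument proves universality near the typical value, for confining analytic potentials with a regular one-interval spectrum and non-constant analytic $f$ growing no faster than the potential.

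## 1. Introduction

The invariant ensembles of random matrix theory describe chaotic cavities, non-intersecting interfaces and trapped fermions, among other systems. Their eigenvalues have the joint density

$$P(\lambda_1,\dots,\lambda_N)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{n}e^{-\frac{\beta N}{2}V(\lambda_n)}.\tag{1}$$

Many observables are sums of a function $f$ over the spectrum. Keeping only the largest eigenvalues gives the *truncated linear statistic*

$$s_N=\frac1N\sum_{n=1}^Kf(\lambda_n),\qquad\lambda_1>\dots>\lambda_N.\tag{2}$$

Throughout, $\beta>0$ is fixed and $K/N\to\kappa\in(0,1)$.

Typical fluctuations of such sums were studied for Wigner matrices in [1]. For monotone $f$, Grabsch, Majumdar and Texier [2] analysed the large deviations and found a transition of infinite order at the typical value. The edge regime is treated in [3], and the one-component plasma in [4]. Essential singularities also occur for some untruncated statistics [5, 6].

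Grabsch [7] discovered that a non-monotone $f$ produces a second transition. His Coulomb gas derivation assumes the shape of the support and solves two coupled singular integral equations. The solution has five parameters, related by elliptic integrals in the Gaussian example, and is then expanded in three different limits.

Our aim is a simpler and complete proof. Let $c$ be the point that separates the selected eigenvalues from the others. A Lagrange multiplier $\mu$ for (2) creates a corner in the potential at $c$, where the slope jumps by $\mu f'(c)$. At a convex corner, the textbook formula for a single support applies. At a slightly concave corner, that formula is negative, but only on an exponentially small interval. It therefore misses the true energy by a positive, exponentially small amount, and this is the essential singularity.

Several ingredients come from elsewhere. Ordered sums are replaced by thresholded ones in [1, 8]. Convexity in quantile variables is McCann's displacement convexity [9], applied to the logarithmic energy in [10]. Signed equilibrium measures are a known tool near critical points [11]. The negativity of the single-support formula at a concave corner was noted in [6] for $\sum|\lambda_n|$.

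### 1.1 Main results

For a probability measure $\nu$, let $q$ be the non-increasing function on $(0,1)$ with law $\nu$. Set

$$\mathscr I[\nu]=-\iint\ln|x-y|\,d\nu\,d\nu,\qquad\mathscr E[\nu]=\mathscr I[\nu]+\int V\,d\nu,\qquad S[\nu]=\int_0^\kappa f(q(y))\,dy.$$

Let $\rho_0$ minimise $\mathscr E$, let $s_0(\kappa)=S[\rho_0]$, and define

$$\Phi_\kappa(s)=\inf\{\mathscr E[\nu]:S[\nu]=s\}-\mathscr E[\rho_0].\tag{3}$$

A minimiser in (3) is an *optimal density*. It is in **Phase I** if its support consists of two intervals, the right one having mass $\kappa$. It is in **Phase II** if its support is one interval and it diverges logarithmically at the point that has mass $\kappa$ on its right.

A point $s_*$ between the two phases is an *infinite order transition* if the following holds. The function $\Phi_\kappa$ is $C^\infty$ near $s_*$. On the Phase II side it equals a function $\tilde\Phi$ that is analytic at $s_*$. On the Phase I side, for some $\gamma>0$,

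$$0<\Phi_\kappa(s)-\tilde\Phi(s)\le C\varepsilon\,e^{-\gamma/\varepsilon},\qquad\varepsilon=|s-s_*|.\tag{4}$$

In particular, $\Phi_\kappa$ is not analytic at $s_*$.

**Theorem 1.** *Let $V(\lambda)=f(\lambda)=\lambda^2$ and $0<\kappa<1$.*

*(a) For every $s>0$ the optimal density is unique, and the probability density $P_{N,\kappa}$ of $s_N$ satisfies $\frac{2}{\beta N^2}\ln P_{N,\kappa}(s)\to-\Phi_\kappa(s)$.*

*(b) The limiting behaviours are*

$$\Phi_\kappa(s)=\begin{cases}-\frac{\kappa^2}{2}\ln s+O(1),&s\to0,\\[3pt]\frac{(s-s_0)^2}{2F}+O(|s-s_0|^3),&s\to s_0,\\[3pt]s-\frac{\kappa(2-\kappa)}{2}\ln s+O(1),&s\to\infty.\end{cases}\tag{5}$$

*Here, with $\phi\in(0,\pi)$ defined by $2\pi\kappa=2\phi-\sin2\phi$,*

$$s_0=\frac{4\phi-\sin4\phi}{8\pi},\qquad F=\frac{2\phi^2-\phi\sin4\phi+2\sin^2\phi+6\sin^4\phi}{4\pi^2}.\tag{6}$$

*(c) The optimal density is in Phase II strictly between $s_0$ and*

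$$s_1(\kappa)=\frac{(\sin\phi-\phi\cos\phi)(\phi+2\phi\cos^2\phi-3\sin\phi\cos\phi)}{2\pi\sin^3\phi}\bigg|_{\phi=\pi\kappa},\tag{7}$$

*and in Phase I outside the closed interval between them. The sign of $s_1-s_0$ is that of $\kappa-\frac12$. At $s=s_1$ the density is $\rho(0)-\alpha x\ln|x|+O(x)$ near $0$, with $\alpha\neq0$ if $\kappa\ne\frac12$.*

*(d) For $\kappa\ne\frac12$, both $s_0$ and $s_1$ are infinite order transitions. For $\kappa=\frac12$, Phase I lies on both sides of $s_0=s_1$. Near that point $\Phi_\kappa$ is $C^\infty$, and $0<\Phi_\kappa-\tilde\Phi\le Ce^{-\gamma/\varepsilon^2}$ for $s\ne s_0$, with $\tilde\Phi$ analytic and $\gamma>0$.*

In [7] the singular part is written as $\Phi_\kappa(s_*+\varepsilon)-\Phi_\kappa(s_*-\varepsilon)$. Odd Taylor terms do not cancel in that expression, so it has to be read as the difference of branches (4). At $\kappa=\frac12$ we confirm that the phase does not change, but the singularity weakens rather than disappears.

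For other ensembles we use the following hypothesis.

**(H)** $V$ and $f$ are real analytic on an open interval $I$, and $f$ is not constant. For every $\mu$ in an open interval $M\ni0$, there is $\eta>0$ such that $V+\mu f-(2+\eta)\ln(1+|x|)\to+\infty$ at both ends of $I$.

The growth condition holds for small $\mu$ if it holds for $\mu=0$ and $|f|\le C(1+|V|)$.

The equilibrium measure $\rho$ of a potential $Q$ is called *regular* if:

- its support is one interval $[a,d]$;
- $\rho/w$ is continuous and positive on $[a,d]$, where $w(x)=\sqrt{(x-a)(d-x)}$;
- $Q(x)-2\int\ln|x-y|\,d\rho(y)$ attains its minimum only on $[a,d]$.

**Theorem 2.** *Assume (H) and that $\rho_0$ is regular. Fix $\kappa_*\in(0,1)$ and define $c_0$ by $\rho_0(c_0,\infty)=\kappa_*$. For $(\kappa,s)$ near $(\kappa_*,s_0(\kappa_*))$, the optimal density is unique, $\Phi_\kappa$ is $C^\infty$ in $s$, and for every $\varepsilon>0$*

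$$\limsup_{N\to\infty}\left|\frac{2}{\beta N^2}\ln\mathbb P(|s_N-s|<\varepsilon)+\Phi_\kappa(s)\right|\le|\Phi_\kappa'(s)|\,\varepsilon.\tag{8}$$

*The phase diagram in this neighbourhood is as follows.*

*(a) If $f'(c_0)\ne0$, then $s_0$ is an infinite order transition, with Phase I on the side where $(s-s_0)f'(c_0)>0$.*

*(b) If $f$ has a local extremum at $c_0$, a second analytic curve crosses the line $s_0$ transversally at $\kappa_*$. Phases I and II alternate in the four sectors.*

*(c) In case (b), suppose also that $f''(c_0)\ne0$ and $\int_{c_0}^d\frac{f(t)-f(c_0)}{t-c_0}\frac{dt}{w(t)}\ne0$. Then the second curve is a graph $s_1(\kappa)$. For $\kappa\ne\kappa_*$, both $s_0$ and $s_1$ are infinite order transitions. For $\kappa=\kappa_*$, the phase is the same on both sides of $s_0$.*

### 1.2 Outline of the paper

Section 2 reduces the problem to a potential with a corner and states the key local result. Section 3 proves Theorem 1, and Section 4 proves Theorem 2. Appendix A states the classical facts we use. Appendix B proves the local result.

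## 2. The Coulomb gas in a potential with a corner

We assume (H) and study $\Lambda(\mu)=\min(\mathscr E+\mu S)-\mathscr E[\rho_0]$ for $\mu\in M$. With $W_y=V+\mu f\mathbf 1_{y<\kappa}$,

$$\mathscr E+\mu S=\int_0^1\!\!\int_0^1\Big[\tfrac12W_y(q(y))+\tfrac12W_z(q(z))-\ln|q(y)-q(z)|\Big]dy\,dz.\tag{9}$$

The integrand is bounded below and diverges at the ends of $I$, locally uniformly in $\mu$. By Helly's selection theorem and Fatou's lemma, minimisers exist. For the same reason, they converge weakly when $(\kappa,\mu)$ tends to a point where the minimiser is unique.

### 2.1 Saddle point conditions

A minimiser $\rho$ has no atoms. The points $x$ with $\rho(x,\infty)=\kappa$ form an interval $[c-\delta,c+\delta]$, with $\delta\ge0$. We call its interior the *gap*. Put

$$h=(f-f(c))\mathbf 1_{x>c},\qquad Q=V+\mu h,\qquad u(x)=2\int\ln|x-y|\,d\rho(y).\tag{10}$$

**Lemma 1.** *There are constants $\ell_\pm$, equal if $\delta=0$, such that*

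$$Q-u\ge\ell_\pm\quad\text{for }\pm(x-c)\ge0,\quad\text{with equality on the support of }\rho.\tag{11}$$

*When $(\kappa,\mu)$ ranges over a compact set, the supports stay in a compact subset of $I$.*

*Proof.* Consider the affine functional $S_c[\nu]=\kappa f(c)+\int h\,d\nu$. If $\nu$ is atomless and $\nu(c',\infty)=\kappa$, then $S[\nu]=S_{c'}[\nu]$. Differentiating in the threshold gives

$$S_{c'}[\nu]-S_c[\nu]=\int_c^{c'}f'(x)\,\big(\kappa-\nu(x,\infty)\big)\,dx.\tag{12}$$

Suppose $\delta=0$. Take $\nu=(1-t)\rho+t\nu_1$, where $\nu_1$ is the equilibrium measure of $Q$. As $t\to0$ we have $c'\to c$, and the integrand in (12) is $O(t)$. Hence $S[\nu]=S_c[\nu]+o(t)$. The convex functional $\mathscr E+\mu S_c$ thus has a non-negative derivative at $\rho$ in the direction of its minimiser. So $\rho=\nu_1$, and (11) is Frostman's theorem (Appendix A).

If $\delta>0$, freeze the part of $\rho$ on one side of $c$. The other part is an equilibrium measure on its side of $c$, in a continuous potential. Frostman's theorem applies again.

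Finally, the bound on (9) keeps $c$ in a compact set and bounds $\int\ln(1+|y|)\,d\rho$. Thus $u(x)\le2\ln(1+|x|)+C$. Averaging (11) over a fixed interval on each side of $c$ gives $\ell_\pm\le C$. Now (H) confines the support. ∎

### 2.2 Solution on a single support

Off the support, and for $x\neq c$,

$$(Q-u)''(x)=Q''(x)+2\int\frac{d\rho(y)}{(x-y)^2}.\tag{13}$$

A strictly convex function cannot attain its minimum at both ends of an interval. So if (13) is positive on the holes of the support, (11) excludes every hole except the gap. The support is then $[a,d]\setminus(c-\delta,c+\delta)$. We call a minimiser with such a support *simple*.

For a simple minimiser, $u'$ is bounded. Indeed, $u'=Q'$ on the support, $u$ is concave off it, and (11) bounds the one-sided slopes at the edges. Also $u'=O(1/|x|)$ at infinity. Since $\rho$ is a multiple of the Hilbert transform of $u'$, it has a density in every $L^p$ with $p<\infty$.

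On $[a,d]$ write $u'=Q'+\chi$, where $\chi$ is bounded and vanishes outside the gap. Parametrise $[a,d]$ by $x=x_0+r\cos\theta$, and let $\phi$ be the angle of $c$. The inversion formula (A.1), with its operator $\mathcal T$, gives

$$\rho=\mathcal TQ'+\mathcal T\chi,\qquad\int_0^\pi(Q'+\chi)\,d\theta=0,\qquad\int_0^\pi(Q'+\chi)\cos\theta\,d\theta=\frac{2\pi}{r}.\tag{14}$$

By (A.2), the first term $\rho^\circ=\mathcal TQ'$ is

$$2\pi^2\rho^\circ(x)=w(x)D(x)+\mu f'(x)\,g(x,c),\qquad g(x,c)=\ln\left|\frac{\sin\frac{\theta+\phi}2}{\sin\frac{\theta-\phi}2}\right|,\tag{15}$$

with the analytic function

$$D(x)=\int_a^d\frac{V'(t)-V'(x)}{t-x}\frac{dt}{w(t)}+\mu\int_c^d\frac{f'(t)-f'(x)}{t-x}\frac{dt}{w(t)}.$$

Near $c$, the function $g(x,c)+\ln|x-c|$ is analytic. If there is no gap, then $\rho=\rho^\circ$, and positivity forces $\mu f'(c)\ge0$. Strict inequality gives Phase II.

### 2.3 Large deviation function

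**Lemma 2.** *Suppose the minimiser $\rho_\mu$ is unique and simple for $\mu$ in an open interval containing $0$. Then $s(\mu)=S[\rho_\mu]$ is continuous, strictly decreasing and equal to $\Lambda'(\mu)$. For $s=s(\mu)$, the unique optimal density is $\rho_\mu$, we have $\Phi_\kappa(s)=\Lambda(\mu)-\mu s$, and (8) holds.*

*Proof.* Continuity follows from weak convergence and Lemma 1. As $s(\mu)$ is a supergradient of the concave function $\Lambda$, it is its derivative. The claims on the optimal density and on $\Phi_\kappa$ follow from the definitions. If $s(\mu)=s(\mu')$, the two minimisers coincide, and (11) gives $(\mu-\mu')f'=0$ on an interval. So $\mu=\mu'$. Legendre duality now gives $\Phi_\kappa'(s)=-\mu$.

For (8) we use the standard Laplace argument [12]. Let $Z_N(\mu)$ be the integral of the right side of (1) times $e^{-\beta N^2\mu s_N/2}$. We claim that

$$\frac{2}{\beta N^2}\ln Z_N(\mu)\to-\min(\mathscr E+\mu S).$$

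The lower bound is Jensen's inequality with respect to $\rho_\mu^{\otimes N}$. Under that law $s_N\to s(\mu)$, and the entropy is $O(N)$ because $\rho_\mu\in L^2$.

For the upper bound, set aside $N_0$ of the $N$ copies of the potential acting on each eigenvalue. For a large fixed $N_0$, their weight integrates to at most $N!\,C^N$. The remaining exponent is $-\beta N^2/2$ times (9) for a step function $q$, with the diagonal cells omitted and $W$ multiplied by $(N-N_0)/(N-1)$. By Helly and Fatou, the infimum of this integral has lower limit at least $\min(\mathscr E+\mu S)$. This proves the claim.

Since $\Lambda$ is differentiable, the exponential Chebyshev inequality gives $s_N\to s(\mu)$ in probability under the tilted law. Removing the tilt on the event $|s_N-s|<\varepsilon$ gives (8). ∎

### 2.4 Transition points

We call $(\kappa_*,\mu_*)$ a *transition point* if the minimiser there is unique, has $\delta=0$ and $\mu_*f'(c)=0$, and is regular for $Q$.

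**Proposition 3.** *Near a transition point, the minimiser is unique and simple, and $s(\kappa,\mu)$ is $C^\infty$. There are analytic functions $\tilde c$ and $\Gamma>0$ of $(\kappa,\mu)$, and a function $\tilde\Lambda$ analytic in $\mu$, with the following properties. Put $\tilde\tau=-\mu f'(\tilde c)/\Gamma$.*

*If $\tilde\tau\le0$, there is no gap, $c=\tilde c$ and $\Lambda=\tilde\Lambda$. If $\tilde\tau>0$, there is a gap, and*

$$\Lambda>\tilde\Lambda,\qquad\partial_\mu(\Lambda-\tilde\Lambda)=O\big(e^{-1/\tilde\tau}/\tilde\tau\big).\tag{16}$$

*At the transition point itself, $\Gamma=2\pi^2\rho(c)$ and*

$$\partial_\kappa\tilde c=-\frac1{\rho(c)},\qquad\partial_\mu\tilde c=-\frac{\mathcal Th(c)}{\rho(c)},\qquad-\Lambda''=F:=\int_c^df'\,\mathcal Th\,dx>0.\tag{17}$$

The proof is in Appendix B. For later use, (A.1) and (A.2) give

$$\mathcal Th(x)=\frac1{2\pi^2}\int_c^dg(x,y)f'(y)\,dy,\qquad\mathcal Th(c)=\frac{w(c)}{2\pi^2}\int_c^d\frac{f(t)-f(c)}{t-c}\frac{dt}{w(t)}.\tag{18}$$

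Since $\Lambda''<0$, the function $\Phi_\kappa(s)=\max_\mu(\Lambda-\mu s)$ is locally $C^\infty$. The local Legendre transform $\tilde\Phi(s)=\max_\mu(\tilde\Lambda-\mu s)$ is analytic. If $\tilde\tau\le0$ at either maximiser, the two maximisers coincide and $\Phi_\kappa=\tilde\Phi$. Otherwise $\Phi_\kappa-\tilde\Phi$ lies between the positive values of $\Lambda-\tilde\Lambda$ at the two maximisers.

Near a simple zero of $\mu\mapsto\tilde\tau$ we have $1/|\tilde\tau|=\gamma/\varepsilon+O(1)$, where $\gamma=|\Lambda''/\partial_\mu\tilde\tau|$ at the zero. Integrating (16) then gives (4). Thus **every simple zero of $\tilde\tau$ is an infinite order transition.**

## 3. Application to fermions in a harmonic trap

Let $V=f=x^2$ and $M=(-1,\infty)$. For $\beta=2$, $s_N$ is proportional to the potential energy of the $K$ rightmost fermions in the ground state [7].

For $\mu>-1$, the expression (9) is strictly convex on the set of non-increasing functions $q$, so the minimiser is unique. It is simple because $Q''>0$. Lemma 2 therefore applies on all of $M$. Section 3.5 shows that $s(\mu)$ takes every positive value.

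### 3.1 The unconstrained gas

For $\mu=0$ the minimiser is the semicircle $\rho_0=\sqrt{2-x^2}/\pi$, and $c=\sqrt2\cos\phi$. Integration gives $\kappa$ and $s_0$ as stated in Theorem 1(b).

By (17), (18) and the symmetry of $g$, we have $dF/dc=-2f'(c)\,\mathcal Th(c)$. Explicitly,

$$\frac{dF}{d\phi}=\frac8{\pi^2}\sin^2\phi\,\cos\phi\,(\sin\phi+\phi\cos\phi).$$

Integrating from $F=0$ at $\phi=0$ gives (6). This derivative is negative just beyond $\phi=\pi/2$, which accounts for the non-monotonicity of $F$ observed in [7].

### 3.2 Phases I and II

Suppose there is a gap $(b,b')$. The function $u$ is strictly concave on it, so (11) gives

$$2b\ge u'(b^+)>u'(b'^-)\ge2(1+\mu)b'.$$

For $x\in[b,b']$ it follows that $x\ge b>(1+\mu)b'\ge(1+\mu)x$. Hence $\mu x<0$ on the closed gap.

If there is no gap, then $\mu c\ge0$, and (15) becomes

$$\pi^2\rho(x)=(\pi+\mu\phi)\,w(x)+\mu x\,g(x,c).\tag{19}$$

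So Phase I is exactly the region $\mu c<0$, and Phase II is exactly the region $\mu c>0$.

### 3.3 The second transition line

Suppose $c=0$. There is then no gap, $x_0=-r\cos\phi$, and (14) reads

$$(\pi+\mu\phi)\cos\phi=\mu\sin\phi,\qquad(\pi+\mu\phi)\,r^2\sin^2\phi=2\pi.\tag{20}$$

Since $\partial_xg(x,0)=-w(0)/(xw(x))$, equations (19) and (20) give

$$\rho-x\rho'=\frac{2}{\pi w}.$$

Multiply by $1$ and by $x^2$, and integrate by parts on $[0,d]$. This yields $\kappa=\phi/\pi$ and $s=\frac1{2\pi}\int_0^\phi x^2d\theta$. Together with (20), we obtain (7) and

$$\mu=\hat\mu(\kappa):=\frac{\pi\cos\phi}{\sin\phi-\phi\cos\phi},\qquad\phi=\pi\kappa.$$

The function $\hat\mu$ decreases from $+\infty$ to $-1$ and vanishes at $\kappa=\frac12$. Its graph cuts $(0,1)\times M$ into two connected regions.

The closure of a gap never contains $0$, so $c$ has the sign of $\rho(0,\infty)-\kappa$. This is a continuous function of $(\kappa,\mu)$, and we have just shown that it can vanish only on the graph. Its values at $\mu=0$ show that $c>0$ below the graph and $c<0$ above it. By continuity, $c=0$ on the graph.

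Hence $\mu c$ has the sign of $\mu(\hat\mu-\mu)$. As $s(\mu)$ is strictly decreasing, this proves Theorem 1(c), with $\alpha=\hat\mu/\pi^2$ by (19).

### 3.4 Order of the two transitions

At $\mu=0$ and at $\mu=\hat\mu$, the function $Q'$ is Lipschitz and strictly increasing. Therefore

$$\frac{2\pi^2\rho(x)}{w(x)}=\int_a^d\frac{Q'(t)-Q'(x)}{t-x}\frac{dt}{w(t)}>0,$$

and (13) makes (11) strict outside $[a,d]$. Both points are thus transition points, with $\tilde\tau=-2\mu\tilde c/\Gamma$. When $c=0$, equations (17) and (18) give $\partial_\mu\tilde c<0$.

For $\kappa\ne\frac12$, both zeros of $\tilde\tau$ are simple, so both are infinite order transitions. At $s_0$ the constant is $\gamma=2\pi^2\rho_0(c)F/|f'(c)|$, in agreement with [7].

For $\kappa=\frac12$, the same formulas give $\tilde\tau=\mu^2/(2\pi^2)+O(\mu^3)$. This is positive on both sides, and (16) gives the remaining claim of Theorem 1(d).

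In all cases $\Phi_\kappa''(s_0)=1/F$, which is the middle line of (5).

### 3.5 Distribution of the potential energy

*The tails.* We show that, uniformly in $s>0$,

$$\Phi_\kappa(s)=s-\frac{\kappa^2}2\ln s-\kappa(1-\kappa)\ln(1+s)+O(1).\tag{21}$$

Let $S[\nu]=s$ and $t=\int_\kappa^1q^2$. Cut the unit square at $\kappa$ in both variables. On the four blocks, the mean of $(q(y)-q(z))^2$ is at most $Cs$, $C(s+t)$, $C(s+t)$ and $Ct$. Jensen's inequality on each block gives

$$\mathscr E[\nu]\ge s+t-\frac{\kappa^2}2\ln s-\kappa(1-\kappa)\ln(s+t)-\frac{(1-\kappa)^2}2\ln t-C.$$

Use $s+t\le(1+s)(1+t)$. The terms in $t$ are then bounded below, which proves the lower bound in (21).

For the upper bound, spread mass $1-\kappa$ uniformly on $[-2,-1]$ and mass $\kappa$ uniformly on $[0,\sqrt{3s/\kappa}]$. This measure has $S=s$, and its energy is the right side of (21). Both tails in (5) follow.

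*The range of $s(\mu)$.* Take $s=1/(1+\mu)$ in $\Lambda(\mu)\le\Phi_\kappa(s)+\mu s$. By (21), $\Lambda(\mu)\le\frac{\kappa^2}2\ln(1+\mu)+C$. The positive decreasing function $\Lambda'$ therefore tends to $\infty$ as $\mu\to-1$ and to $0$ as $\mu\to\infty$.

*The probability density.* In polar coordinates, $\sum\lambda_n^2$ is independent of the direction of $\lambda$ and has a Gamma law of shape $m=N/2+\beta N(N-1)/4$. So $P_{N,\kappa}$ is a mixture of Gamma densities of shape $m$, and $s^{1-m}P_{N,\kappa}(s)$ is decreasing. Hence

$$\Big(\frac s{s+\varepsilon}\Big)^{m-1}\mathbb P(s<s_N<s+\varepsilon)\le\varepsilon P_{N,\kappa}(s)\le\Big(\frac s{s-\varepsilon}\Big)^{m-1}\mathbb P(s-\varepsilon<s_N<s).$$

Apply (8) and let $\varepsilon\to0$. This proves part (a) and completes the proof of Theorem 1. ∎

## 4. Universality

Under the assumptions of Theorem 2, $(\kappa_*,0)$ is a transition point. Proposition 3 and Lemma 2 give uniqueness, smoothness and (8). The map $(\kappa,\mu)\mapsto(\kappa,s)$ is a local diffeomorphism, and $s-s_0$ has the sign of $-\mu$. It remains to examine the zeros of $\tilde\tau=-\mu f'(\tilde c)/\Gamma$.

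- In case (a), the only zero is $\mu=0$, and it is simple.
- In case (b), the sign of $\tilde\tau$ is that of $\mu(\tilde c-c_0)$, up to a fixed sign. Since $\partial_\kappa\tilde c\ne0$, the pair $(\mu,\tilde c-c_0)$ is a system of local coordinates, and this gives the four sectors. The second curve is $\tilde c=c_0$. It is analytic in the $(\kappa,s)$ plane because $s$ is given on it by the single-support formula.
- In case (c), also $\partial_\mu\tilde c\ne0$, by (17) and (18). The second curve is then a graph $\mu=\hat\mu(\kappa)$ with $\hat\mu'\ne0$, and $\tilde\tau$ equals $\mu(\mu-\hat\mu)$ times a non-vanishing function. It has two simple zeros for $\kappa\ne\kappa_*$ and one double zero for $\kappa=\kappa_*$.

This proves Theorem 2. ∎

The theorem covers the Gaussian, Laguerre, Jacobi and Cauchy ensembles whenever both edges are soft, with any non-constant analytic $f$ satisfying $|f|\le C(1+|V|)$.

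Universality is argued in [7] with no growth condition, but one is needed. Take $V=x^2$ and $f=x^4$. Moving a mass $\varepsilon$ to a distance of order $\varepsilon^{-1/4}$ raises $S$ by a fixed amount at vanishing cost. So $\Phi_\kappa=0$ for $s>s_0$. This is the evaporation mechanism of [6].

## 5. Conclusion

The truncation acts on the Coulomb gas as a corner in the potential, and the sign of the corner selects the phase. For $V=f=\lambda^2$, the single-support formula then determines the whole phase diagram, including the closed form (7) of the second line. For regular ensembles satisfying (H), it determines the diagram near the typical value.

We have not treated hard edges, spectra with several cuts, or the limits $\kappa\to0,1$. Our statements about $F$ concern the curvature of the large deviation function. In [7] the variance at large $N$ is inferred from this curvature, an exchange of limits that we do not examine.

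## Appendix A. A few classical facts

*Equilibrium measures* ([13, Chapter I], [14, Section 2.6]). Let $Q$ be continuous on an interval, with the growth in (H) at its open ends. On positive measures of a fixed mass at most one, $\mathscr I[\nu]+\int Q\,d\nu$ is strictly convex and has a unique minimiser. This minimiser has compact support and a continuous potential $u$. Frostman's theorem states that $Q-u$ is at least a constant, with equality on the support. Moreover, $\mathscr I[\sigma]>0$ for every non-zero, compactly supported signed density $\sigma\in L^p$, $p>1$, of total mass zero.

*Inversion on one interval* ([15, Section 4.3]). Let $\sigma\in L^p(a,d)$ with $p>2$, and let $v(x)=2\,\mathrm{p.v.}\!\int\frac{\sigma(y)}{x-y}dy$ on $(a,d)$. With $x=x_0+r\cos\theta$,

$$\sigma(x)=\mathcal Tv(x):=\frac{w(x)}{2\pi^2}\,\mathrm{p.v.}\!\int_a^d\frac{v(t)}{t-x}\frac{dt}{w(t)},\qquad\int_0^\pi v\,d\theta=0,\qquad\int_0^\pi v\cos\theta\,d\theta=\frac{2\pi}r\int\sigma.\tag{A.1}$$

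Conversely, every bounded $v$ with $\int_0^\pi v\,d\theta=0$ arises in this way from $\sigma=\mathcal Tv$. In the angle variable,

$$\mathcal T\cos n\theta=\frac{\sin n\theta}{2\pi}\quad(n\ge0),\qquad\mathcal T\mathbf 1_{x>c}=\frac{g(x,c)}{2\pi^2}.\tag{A.2}$$

In particular, $\mathcal T$ is bounded on $L^2(d\theta)$, does not depend on the interval, and annihilates constants.

## Appendix B. The infinite order transition

We prove Proposition 3. A star marks quantities at the transition point.

### B.1 Nearby minimisers are simple

As $(\kappa,\mu)\to(\kappa_*,\mu_*)$, minimisers converge weakly to $\rho_*$, with supports in a fixed compact set. Hence $c\to c_*$ and $\delta\to0$.

Averaging (11) over intervals inside the support of $\rho_*$ gives $\limsup\ell_\pm\le\ell_*$. The quantity $u(x)$ is jointly upper semicontinuous in $(x,\rho)$. So any limit point $x$ of the supports satisfies $(Q_*-u_*)(x)\le\ell_*$, and lies in $[a_*,d_*]$ by regularity.

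On that closed interval, $\int(x-y)^{-2}d\rho_*(y)=\infty$. By lower semicontinuity, (13) is eventually positive on every hole. The minimisers are therefore simple, and $(a,d)\to(a_*,d_*)$.

### B.2 The gap as a remainder

Let $p=(x_0,r,c)$ and define

$$E=\left(\int_0^\pi Q'd\theta,\ \ \int_0^\pi Q'\cos\theta\,d\theta-\frac{2\pi}r,\ \ \int_c^d\rho^\circ dx-\kappa\right),\qquad s^\circ=\int_c^df\rho^\circ dx.$$

These functions are analytic in $(p,\kappa,\mu)$. To see this, split the integrals at $\theta=\phi$ and rescale each piece to $[0,1]$. With $\theta=\phi y$, the only singular term in (15) is an analytic function times $\ln(1-y)$.

Without a gap, $E=0$ and $s=s^\circ$. Suppose now that $\delta>0$. By (14), the vanishing of $\rho$ on the gap reads

$$2\,\mathrm{p.v.}\!\int_{\rm gap}\frac{\chi(t)/w(t)}{x-t}\,dt=Y(x):=\frac{4\pi^2\rho^\circ(x)}{w(x)}.$$

Applying (A.1) on the gap gives

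$$\chi/w=\mathcal T_{\rm gap}Y,\qquad\int_0^\pi Y(c+\delta\cos\psi)\,d\psi=0.\tag{B.1}$$

We need only the form of these expressions. Say that a function has *logarithmic type* if near $c$ it equals $A(x)+B(x)\ln|x-c|$, with $A$ and $B$ analytic in $(x,p,\mu)$. Call *remainder* any function

$$R=\delta R_0+\delta R_1\ln\delta+\delta^2R_2\ln^2\delta,$$

where the $R_i$ are analytic in $(p,\mu,\delta)$ near $(p_*,\mu_*,0)$.

By (15), $Y$ has logarithmic type, with $B=-2\mu f'/w$. By (14) and (B.1), the components of $E$ and the difference $s-s^\circ$ all have the form $\pm\int_{\rm gap}k\,\mathcal T_{\rm gap}Y\,dt$. Here $k(t)$ is one of

$$1,\qquad\frac{t-x_0}r,\qquad\frac1{2\pi^2}\,\mathrm{p.v.}\!\int_c^d\frac{v(x)w(x)}{t-x}\,dx\quad(v=1\text{ or }f).$$

Each $k$ has logarithmic type. For the last one, subtract $v(t)w(t)$ in the numerator.

Now put $t=c+\delta\cos\psi$, so that $dt$ contributes a factor $\delta$. A function of logarithmic type becomes $X_0+X_1\ln\delta$. Here $X_0$ and $X_1$ are analytic with values in $L^2(d\psi)$, and $X_1$ is constant in $\psi$ at $\delta=0$. Since $\mathcal T_{\rm gap}$ is a fixed bounded operator that annihilates constants, all four integrals are remainders.

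Likewise, the second equation of (B.1) says that $A(c)+B(c)\ln(\delta/2)$ is a remainder, where $A$ and $B$ belong to $Y$. Set

$$\delta=2e^{-1/\tau},\qquad\Gamma=\tfrac12w(c)A(c).$$

At the transition point, $\Gamma=2\pi^2\rho_*(c_*)>0$. With $R$ standing for various remainders, we have shown that

$$E=R,\qquad\tau+\frac{\mu f'(c)}\Gamma=\tau R,\qquad s=s^\circ+R.\tag{B.2}$$

Extend all remainders by zero to $\tau\le0$. They become $C^\infty$ functions whose derivatives all vanish at $\tau=0$. A minimiser without a gap also satisfies (B.2), with $\tau:=-\mu f'(c)/\Gamma\le0$. Both phases are thus described by one smooth system.

### B.3 The implicit function theorem

We compute the Jacobian of the first two equations of (B.2) with respect to $(x_0,r,c,\tau)$ at the transition point.

There $Q'$ is Lipschitz, and moving $c$ by $\varepsilon$ changes $Q'$ by only $O(|\varepsilon|^{3/2})$ in $L^2$. Hence $\partial_cE=(0,0,-\rho_*(c_*))$. The Jacobian is block triangular, with diagonal blocks $J$, $-\rho_*(c_*)$ and $1$, where

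$$J=\int_0^\pi Q''\begin{pmatrix}1&\cos\theta\\\cos\theta&1\end{pmatrix}d\theta.$$

For the last entry of $J$ we used $2\pi/r^2=\int_0^\pi Q''\sin^2\theta\,d\theta$, which is (14) integrated by parts. Another integration by parts shows that the eigenvalues $\int_0^\pi Q''(1\pm\cos\theta)\,d\theta$ are the values of $2\pi^2\rho_*/w$ at the two edges. They are positive by regularity.

So (B.2) has a unique local solution $(p,\tau,s)$, and it is $C^\infty$ in $(\kappa,\mu)$. By (14) and (B.1), this solution determines the minimiser, which is therefore unique.

The same system with $R=0$ has an analytic solution $(\tilde p,\tilde\tau,\tilde s)$. The two solutions agree when $\tau\le0$, and they differ by $O(e^{-1/\tau}/\tau)$ when $\tau>0$. Consequently $\tau$ and $\tilde\tau$ have the same sign. In the gapped phase $1/\tau-1/\tilde\tau$ is bounded, so

$$|c-\tilde c|+|s-\tilde s|=O\big(e^{-1/\tilde\tau}/\tilde\tau\big).\tag{B.3}$$

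### B.4 The correction is not zero

From now on, $Q$, $h$ and $\Gamma$ are evaluated at $\tilde p$. Let $\tilde\rho=\mathcal TQ'$, a signed density of mass one, and let $\tilde u$ be its potential as in (10).

By (A.1), $U=Q-\tilde u$ equals a constant $\ell$ on $[\tilde a,\tilde d]$. It is $C^1$ at the edges, where $\tilde\rho$ is Hölder continuous. Near the edges $\tilde\rho/w$ is bounded below by a positive constant, so (13) shows that $U$ is convex just outside them. Hence $U\ge\ell$ on a fixed neighbourhood of $[a_*,d_*]$, which contains the support of $\rho$.

Put $\mathscr G=\mathscr E+\mu S_{\tilde c}$ and $\tilde\Lambda=\mathscr G[\tilde\rho]-\mathscr E[\rho_0]$. For a signed density $\nu$ of mass one, expanding the quadratic form gives

$$\mathscr G[\nu]-\mathscr G[\tilde\rho]=\mathscr I[\nu-\tilde\rho]+\int(U-\ell)\,d\nu.\tag{B.4}$$

First let $\nu$ be the density $\tilde\rho$ at $\mu+\varepsilon$. By (15), $\|\nu-\tilde\rho\|_{3/2}=O(|\varepsilon|^{2/3})$, so the two terms in (B.4) are $O(|\varepsilon|^{4/3})$ and $O(\varepsilon^2)$. By (12), moving the threshold also costs only $o(\varepsilon)$. Thus $\partial_\mu\tilde\Lambda=\tilde s$. So $\tilde\Lambda$ is analytic in $\mu$, and (B.3) gives the estimate in (16).

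Next let $\nu=\rho$. If $\tilde\tau\le0$, then $\rho=\tilde\rho$ and $\Lambda=\tilde\Lambda$. If $\tilde\tau>0$, then $\mu f'(\tilde c)=-\Gamma\tilde\tau$, and (B.3) shows that $\mu f'<0$ between $c$ and $\tilde c$. By (12), $\mu S[\rho]\ge\mu S_{\tilde c}[\rho]$. Therefore

$$\Lambda-\tilde\Lambda\ge\mathscr I[\rho-\tilde\rho]>0.$$

The last inequality is strict because $\rho\ge0$, whereas $\tilde\rho$ tends to $-\infty$ at $\tilde c$.

### B.5 Derivatives at the transition point

The Jacobian above gives $\partial_\kappa\tilde c=-1/\rho(c)$.

The map $\mu\mapsto\tilde\rho$ is differentiable in $L^1$ at $\mu_*$. Indeed, in (15) the square-root edges and the term $(x-c)\ln|x-c|$ are differentiable in $L^1$. The remaining term $\ln|x-c|$ is continuous in $L^1$, and its coefficient, a multiple of $\mu f'(c)$, vanishes at $\mu_*$.

Let $\dot\rho$ be the derivative, and put $j(x)=\int_x^d\dot\rho$. This function is bounded and vanishes at both edges. Since $\mu_*f'(c)=0$, the total derivative of $Q$ is $h$. Differentiating $U=\ell$ and integrating by parts gives

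$$2\,\mathrm{p.v.}\!\int\frac{j(y)}{x-y}\,dy=-h(x)+\text{const}\quad\text{on }(a,d).$$

Hence $j=-\mathcal Th$, by (A.1). The mass constraint gives $\rho(c)\,\partial_\mu\tilde c=j(c)$. Finally, writing $h=\sum h_n\cos n\theta$ and using (A.2),

$$\Lambda''=\partial_\mu\tilde s=\int h\dot\rho\,dx=-\int h'\,\mathcal Th\,dx=-\frac14\sum_{n\ge1}nh_n^2.$$

This is negative because $h$ is not constant. This proves (17) and completes the proof of Proposition 3. ∎
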